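\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{problem}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\Bs}{\mathbf B^\star}
\newcommand{\Bh}{\widehat{\mathbf B}}
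\newcommand{\Xop}{\mathfrak X}
\newcommand{\Sp}{\mathfrak N}
\newcommand{\cc}{\mathfrak c}
\newcommand{\gm}{\gamma_{\min}}
\newcommand{\ts}{\tau_\star}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{On Low-rank Trace Regression without Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we sharpen the error bounds for trace-norm penalized least
squares under a general sampling distribution. Existing bounds are governed by
the operator norms of two random matrices. We show that both norms can be
replaced by a single \emph{second-moment} parameter of the distribution, even
when they are much larger than it. Under the design assumptions of Hamidi and
Bayati and sub-Gaussian noise, this gives the rate $rd/n$ for a rank-$r$ matrix
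with $d$ rows and columns in total, for every well-conditioned sampling
distribution and every sample size $n$, with probability $1-2e^{-rd}$. We
complement the bound with a minimax lower bound for general distributions. Next,
we extend it to the cross-validated estimator and reduce the price of
cross-validation from order $n^{-1/2}$ to order $n^{-1}$. Finally, we show that
$O(rd)$ noiseless measurements suffice for exact recovery from any isotropic
distribution with the small-ball property, with no moments beyond the second.
\end{abstract}

\section{Introduction}

We study the recovery of a matrix $\Bs\in\R^{d_r\times d_c}$ of rank at most $r$
from the responses
\begin{equation}\label{eq:model}
Y_i=\tr(\Bs\bX_i^\top)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $\bX_i$ are independent draws from a distribution $\Pi$ and the
$\varepsilon_i$ are centered errors. Write $d=d_r+d_c$. Four choices of $\Pi$
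serve as running examples.
\begin{itemize}
\item \textbf{Matrix completion:} $\bX_i$ has one non-zero entry, so each
response reveals one noisy entry of $\Bs$.
\item \textbf{Multi-task learning:} $\bX_i$ has one non-zero row, whose position
is a task and whose content is a feature vector.
\item \textbf{Compressed sensing via dense ensembles:} all entries of $\bX_i$
are random, for instance independent and Gaussian.
\item \textbf{Compressed sensing via factored measurements:} $\bX_i$ is the
outer product of two independent random vectors.
\end{itemize}
The standard estimator $\Bh$ minimizes, over a convex set, the loss
\begin{equation}\label{eq:loss}
\mathcal L(\bB)=\frac1n\sum_{i=1}^n\big[Y_i-\tr(\bB\bX_i^\top)\big]^2+\lambda\|\bB\|_* .
\end{equation}
Building on \citet{NW} and \citet{Klopp}, \citet{HB} analyzed it for general
$\Pi$. Let $\bSig=\frac1n\sum_i\varepsilon_i\bX_i$ and
$\bSig_R=\frac1n\sum_i\zeta_i\bX_i$, where the $\zeta_i$ are independent random
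signs. Under three assumptions with constants $b^\star$, $\gm$ and $\cc$,
recalled in Section~\ref{sec:main}, their main bound says that with high
probability
\begin{equation}\label{eq:HB}
\|\Bh-\Bs\|_F^2\le \frac{C\lambda^2r}{\gm^2}
\qquad\text{provided that}\qquad
\lambda\ge 3\|\bSig\|_{\op}\vee \cc\, b^\star\,\E\|\bSig_R\|_{\op}.
\end{equation}
The two operator norms must then be estimated for each $\Pi$. In the four
examples they obtain the rate $rd\log d/n$, once $n$ exceeds $d\log^3d$ or
$d\log^4d$.

The logarithm is known to be unnecessary for particular distributions.
\citet{CP} avoid it for Gaussian ensembles. \citet{LW} remove it for matrix
completion by estimating the two norms with the inequalities of \citet{BvH}.
They need a polylogarithmic condition on $n$ and a cap on the sampling
probability of each entry. This route cannot succeed for general $\Pi$, because
$\|\bSig\|_{\op}$ really can contain the logarithm
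(Remark~\ref{rem:diag}), or even an extra power of $d$
(Remark~\ref{rem:heavy}).

\paragraph{Contributions.} Let
$v^2=\|\E\bX\bX^\top\|_{\op}\vee\|\E\bX^\top\bX\|_{\op}$ for $\bX\sim\Pi$, and
let the noise be $\sigma$-sub-Gaussian.
\begin{enumerate}
\item[(i)] Our main result, Theorem~\ref{thm:main}, shows that the error bound
in \eqref{eq:HB} holds with probability $1-2e^{-rd}$ as soon as
\[
\lambda\ge C(\sigma\vee\cc\, b^\star)\,\frac{v}{\sqrt n}.
\]
The estimators are those of \citet{HB}, no assumption on $\Pi$ is added, and
$n$ is arbitrary. One always has $v^2/n\le\E\|\bSig_R\|_{\op}^2$, and
$v^2=d_r\vee d_c$ for every isotropic $\Pi$. Proposition~\ref{prop:lower} gives
a lower bound for general $\Pi$, as asked for by \citet{HB}. It matches the
upper bound when $\Pi$ is well conditioned and the noise term dominates.

\item[(ii)] The cross-validated estimator attains the same rate
(Theorem~\ref{thm:cv}). With $K$ folds and $L$ candidate penalties, the cost of
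selection in expected error is of order $K\log(KL)/n$. The corresponding term
in \citet{HB} is the square root of this quantity.

\item[(iii)] For matrix completion we obtain the bound of
\citet[Theorem~2.3]{LW} without either of their two extra conditions. For
multi-task learning and factored measurements we obtain the rate $rd/n$ with
features that have only four moments. We also prove exact recovery from $O(rd)$
measurements for every isotropic $\Pi$ with the small-ball property
(Theorem~\ref{thm:exact}). The earlier heavy-tailed results known to us assume
independent entries with four moments \citep{KKRT}, quadratic measurements built
from independent entries with $4+\delta$ moments or from $4$-designs
\citep{HL}, or a moment condition of order $q>4$ \citep{McRae}.
\end{enumerate}

All the upper bounds follow from one inequality, Theorem~\ref{thm:mult}. It says
that moving the noise vector by $O(\sigma\sqrt d)$ in Euclidean norm brings
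$\|\bSig\|_{\op}$ down to $O(\sigma v/\sqrt n)$. The quadratic loss absorbs such
a move at cost $O(\sigma^2d/n)$. The idea of charging part of the noise to the
quadratic term is known from the Lasso literature; see \citet{BLT}.

The key external input is the Gaussian small-ball estimate that \citet{AS}
discovered in their proof of the Matrix Spencer conjecture; see also \citet{BK}.
It concerns deterministic matrices. To use it for random ones with only two
moments, we show that deleting $O(d)$ observations makes the empirical matrix
variance $O(v^2)$. That step uses the barrier method of \citet{BSS} with the
random shifts of \citet{SV}. The closest earlier statement is
\citet[Appendix~B.1]{CSV}, where deleting a fraction $\epsilon$ of the sample
loses a factor $1/\epsilon$, which would be $n/d$ here.

\paragraph{Organization of the paper.} Section~\ref{sec:notation} fixes
notation. Section~\ref{sec:main} contains the main bounds, and
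Section~\ref{sec:cv} treats cross-validation. Sections~\ref{sec:noisy}
and~\ref{sec:exact} give applications to noisy and exact recovery. The deferred
proofs are in Appendices~\ref{app:aux} and~\ref{app:main}.

\section{Notation and Problem Formulation}\label{sec:notation}

We write $\ip{\bA,\bB}=\tr(\bA\bB^\top)$. The symbols $\|\cdot\|_F$,
$\|\cdot\|_{\op}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ stand for the Frobenius,
operator, trace and entrywise maximum norms. The sampling operator is
$\Xop(\bA)=(\ip{\bX_i,\bA})_{i=1}^n$, and
\[
\|\bA\|_n^2=\frac1n\|\Xop(\bA)\|_2^2,\qquad \|\bA\|_\Pi^2=\E\ip{\bX,\bA}^2 .
\]
We call $\Pi$ isotropic if $\|\cdot\|_\Pi=\|\cdot\|_F$. Put $M=d_r\vee d_c$. A
random variable $\xi$ is $\sigma$-sub-Gaussian if
$\E e^{s\xi}\le e^{\sigma^2s^2/2}$ for all real $s$; this forces $\E\xi=0$. The
letters $C,c$ denote positive absolute constants that may change between
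occurrences, and $C_1=5632$ is fixed. We have not optimized constants.

\begin{problem}\label{prob}
Let $\Bs$ have rank at most $r$, where $1\le r\le d_r\wedge d_c$. The pairs
$(\bX_i,\varepsilon_i)$ are independent, each $\bX_i$ has law $\Pi$ with
$0<v<\infty$, and $\varepsilon_i$ is $\sigma$-sub-Gaussian conditionally on
$\bX_i$. Estimate $\Bs$ from the pairs $(\bX_i,Y_i)$ in \eqref{eq:model}.
\end{problem}

\section{Estimation Method and Tail Bounds}\label{sec:main}

\subsection{Assumptions and estimation}

Fix a norm $\Sp$ on matrices, which measures spikiness. The following
assumptions are taken from \citet{HB}.

\begin{asmp}\label{as:spike}
$\Sp(\Bs)\le b^\star$, where $b^\star>0$.
\end{asmp}
\begin{asmp}\label{as:gmin}
There is $\gm>0$ with $\|\bA\|_\Pi^2\ge\gm\|\bA\|_F^2$ for all $\bA$.
\end{asmp}
\begin{asmp}\label{as:trunc}
There is $\cc>0$ with
$\E\big[\ip{\bX,\bA}^2\,\mathbb I(|\ip{\bX,\bA}|\le\cc)\big]\ge\frac12\|\bA\|_\Pi^2$
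whenever $\Sp(\bA)\le1$.
\end{asmp}

They also assume $\|\bA\|_\Pi^2\le\gamma_{\max}\|\bA\|_F^2$, which we do not
need. For a unit vector $y$ we have
$y^\top\E[\bX\bX^\top]y=\sum_k\|ye_k^\top\|_\Pi^2$, and similarly for
$\bX^\top\bX$. Hence their upper bound would give $v^2\le\gamma_{\max}M$, while
Assumption~\ref{as:gmin} gives
\begin{equation}\label{eq:vd}
v^2\ge\gm M\ge\gm d/2 .
\end{equation}
Set $\ts=2\cc\, b^\star$. We use Assumption~\ref{as:trunc} only through its
consequence
\begin{equation}\label{eq:trunc}
\E\big[\ip{\bX,\bA}^2\wedge\ts^2\big]\ge\tfrac12\|\bA\|_\Pi^2
\qquad\text{whenever }\Sp(\bA)\le2b^\star .
\end{equation}

Following \citet{HB}, we allow any estimator with
\begin{equation}\label{eq:good}
\Sp(\Bh)\le b^\star\qquad\text{and}\qquad\mathcal L(\Bh)\le\mathcal L(\Bs),
\end{equation}
where $\lambda>0$. This covers the minimizer of \eqref{eq:loss} over
$\{\Sp\le b^\star\}$, as well as the non-convex minimizer over the matrices of
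rank at most $r$ in that set.

\subsection{Restricted strong convexity and the tail bounds}

We begin with a deterministic bound. Its first hypothesis relaxes the usual
requirement $\lambda\ge3\|\bSig\|_{\op}$, which is the case $\rho=0$. Its second
hypothesis is a form of restricted strong convexity (RSC).

\begin{thm}\label{thm:det}
Let Assumptions~\ref{as:spike} and~\ref{as:gmin} hold. Suppose that
$\rho,\mu,\beta\ge0$ satisfy
\begin{align}
\ip{\bSig,\bA}&\le\tfrac\lambda3\|\bA\|_*+\rho\|\bA\|_n
&&\text{for all }\bA,\label{eq:noise}\\
\|\bA\|_\Pi^2&\le8\|\bA\|_n^2+\mu\|\bA\|_*+\beta
&&\text{whenever }\Sp(\bA)\le2b^\star.\label{eq:rsc}
\end{align}
Then every $\Bh$ obeying \eqref{eq:good} satisfies
\[
\|\Bh-\Bs\|_\Pi^2\le\frac{9r(16\lambda+3\mu)^2}{\gm}
+\Big(64+\frac{12\mu}\lambda\Big)\rho^2+2\beta .
\]
\end{thm}

The next two theorems supply the two hypotheses. Neither assumes anything about
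$\Pi$ beyond $0<v<\infty$. All three theorems are proved in
Appendix~\ref{app:main}.

\begin{thm}[Multiplier inequality]\label{thm:mult}
Suppose that, conditionally on $\bX_1,\dots,\bX_n$, the variables
$\xi_1,\dots,\xi_n$ are independent and $1$-sub-Gaussian. There is a random
variable $D\ge0$ with $\E\exp(D^2/C_1)\le e^d$ such that
\[
\sum_{i=1}^n\xi_i\ip{\bX_i,\bA}\le48\,v\sqrt n\,\|\bA\|_*+D\,\|\Xop(\bA)\|_2
\qquad\text{for all }\bA .
\]
\end{thm}

\begin{thm}[Restricted strong convexity]\label{thm:rsc}
Fix $\tau,t>0$ and $\eta\in(0,1]$. With probability at least $1-e^{-t}$, all
matrices $\bA$ satisfy
\[
\E\big[\ip{\bX,\bA}^2\wedge\tau^2\big]\le\eta\|\bA\|_\Pi^2+2\|\bA\|_n^2
+\frac{192\,\tau v}{\sqrt n}\|\bA\|_*+\frac{2C_1\tau^2(d+t)}{\eta n}.
\]
\end{thm}

Combining these results gives the main bound.

\begin{thm}[Main error bound]\label{thm:main}
In Problem~\ref{prob}, let Assumptions~\ref{as:spike}--\ref{as:trunc} hold and
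let $\lambda\ge144\,\sigma v/\sqrt n$. For all $n\ge1$ and $t>0$, with
probability at least $1-2e^{-t}$, every $\Bh$ obeying \eqref{eq:good} satisfies
\begin{equation}\label{eq:main}
\|\Bh-\Bs\|_\Pi^2\le C\left[\frac r\gm\Big(\lambda^2+\frac{\ts^2v^2}n\Big)
+(\sigma^2+\ts^2)\frac tn\right].
\end{equation}
In particular, if also $\lambda\le144(\sigma\vee\ts)v/\sqrt n$, then with
probability at least $1-2e^{-rd}$,
\begin{equation}\label{eq:rate}
\|\Bh-\Bs\|_F^2\le C\,(\sigma\vee\cc\, b^\star)^2\,\frac{r\,v^2}{\gm^2\,n}.
\end{equation}
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:mult} to $\xi_i=\varepsilon_i/\sigma$. By Markov's
inequality, \eqref{eq:noise} holds with $\rho^2=C_1\sigma^2(d+t)/n$ outside an
event of probability $e^{-t}$. (For $\sigma=0$ this is trivial.) Next, apply
Theorem~\ref{thm:rsc} with $\tau=\ts$ and $\eta=1/4$. By \eqref{eq:trunc},
condition \eqref{eq:rsc} holds with
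\[
\mu=768\,\ts v/\sqrt n,\qquad\beta=32C_1\ts^2(d+t)/n
\]
outside another event of probability $e^{-t}$. The lower bound on $\lambda$
gives $\mu\rho^2/\lambda\le6C_1\sigma\ts(d+t)/n$. Theorem~\ref{thm:det}
therefore yields \eqref{eq:main} with $d+t$ in place of $t$. By \eqref{eq:vd},
the additional term $(\sigma^2+\ts^2)d/n$ is absorbed by the first term of
\eqref{eq:main}. For \eqref{eq:rate}, take $t=rd$ and use \eqref{eq:vd} and
Assumption~\ref{as:gmin}.
\end{proof}

\begin{rem}[The penalty may lie far below $\|\bSig\|_{\op}$]\label{rem:diag}
Let $d_r=d_c=m$ and $\bX=m\,e_je_k^\top$. Draw $(j,k)$ uniformly from all
positions with probability $1/2$, and uniformly from the diagonal otherwise.
Then $v^2=m$, and we may take $\gm=1/2$, $\Sp=m\|\cdot\|_\infty$ and $\cc=1$. So
\eqref{eq:rate} has order $(\sigma\vee b^\star)^2rm/n$.

Now let the noise be independent $N(0,\sigma^2)$ and let $n\ge32m\log m$. By the
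Chernoff bound, with probability at least $1-1/m$ each diagonal position is
sampled at least $n/(4m)$ times. Given such a design, the diagonal entries of
$\bSig$ are independent centered Gaussians of variance at least
$\sigma^2m/(4n)$. Hence $\|\bSig\|_{\op}\ge\frac\sigma2\sqrt{m\log m/n}$ with
probability tending to one as $m\to\infty$. The bound \eqref{eq:HB} is then at
least of order $\sigma^2rm\log m/n$, whichever concentration inequality is used.
\end{rem}

\begin{rem}[Other noise distributions]
Sub-Gaussianity is used only to verify \eqref{eq:noise}. For arbitrary noise we
may take $\rho=0$ on the event $\lambda\ge3\|\bSig\|_{\op}$. On that event, up
to probability $e^{-t}$, the bound \eqref{eq:main} holds without its $\sigma^2$
term.
\end{rem}

\subsection{Lower bound and optimality}

The next result is an application of Assouad's method, with block matrices like
those of \citet{KLT}. Its point is that the same parameter $v$ appears, for any
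$\Pi$ and any $\Sp$.

\begin{prop}\label{prop:lower}
Let the noise be $N(0,\sigma^2)$ and independent of the design. Let $h$ satisfy
$\Sp(\bB)\le h\sqrt{d_rd_c}\,\|\bB\|_\infty$ for all $\bB$. For every estimator
$\widetilde\bB$ there is a $\Bs$ of rank at most $r$ with $\Sp(\Bs)\le b^\star$
and
\[
\E\|\widetilde\bB-\Bs\|_F^2\ge\frac{\sigma^2rM^2}{16\,nv^2}\wedge\frac{b^{\star2}}{8h^2}.
\]
\end{prop}

Suppose that $\sigma\ge\cc\, b^\star$ and that $n$ is large enough for the first
term to be the smaller one. Then \eqref{eq:rate} exceeds this lower bound by a
factor of at most $C\big(v^2/(\gm M)\big)^2\le C(\gamma_{\max}/\gm)^2$. The
factor is an absolute constant for every isotropic $\Pi$.

\section{Tail Bound for the Cross-validated Estimator}\label{sec:cv}

The penalty in Theorem~\ref{thm:main} depends on $\sigma$, which is usually
unknown. Split the indices into fixed folds $I_1,\dots,I_K$ of sizes
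$n_k\le2n/3$, and fix a set $\Lambda$ of $L$ positive penalties. Let
$\Bh_{-k}(\lambda)$ be computed from the observations outside $I_k$ and obey
\eqref{eq:good} for those observations. The estimator of \citet{HB} is
\[
\Bh_{\rm cv}=\sum_{k=1}^K\frac{n_k}n\Bh_{-k}(\widehat\lambda),\qquad
\widehat\lambda\in\arg\min_{\lambda\in\Lambda}\widehat E(\lambda),\qquad
\widehat E(\lambda)=\sum_{k=1}^K\sum_{i\in I_k}\big(Y_i-\ip{\bX_i,\Bh_{-k}(\lambda)}\big)^2 .
\]

\begin{thm}\label{thm:cv}
In Problem~\ref{prob}, let Assumptions~\ref{as:spike}--\ref{as:trunc} hold. Let
$\lambda_0\in\Lambda$ satisfy $\lambda_0\ge250\,\sigma v/\sqrt n$, and put
$\mathcal E=(r/\gm)(\lambda_0^2+\ts^2v^2/n)$. Then
\[
\E\|\Bh_{\rm cv}-\Bs\|_\Pi^2\le C\Big[\mathcal E+(\sigma^2+\ts^2)\frac{K\log(KL)}n\Big].
\]
Suppose in addition that $\E\exp(\ip{\bX,\bA}^2/\cc^2)\le2$ whenever
$\Sp(\bA)\le1$. Then, for every $t>0$, with probability at least $1-6KLe^{-t}$,
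\[
\|\Bh_{\rm cv}-\Bs\|_\Pi^2\le
C\Big[\mathcal E+\Big(\sigma^2+\ts^2\log\Big(e+\frac n{Kt}\Big)\Big)\frac{Kt}n\Big].
\]
\end{thm}

The proof uses relative deviation bounds, the usual source of fast rates in
hold-out selection \citep{VDL}.

\begin{proof}
Fix $k$ and $\lambda$, and condition on the data outside $I_k$. Put
$\bD=\Bh_{-k}(\lambda)-\Bs$ and $f_i=\ip{\bX_i,\bD}$ for $i\in I_k$. For every
real $s$,
$\E\exp(s\sum\varepsilon_if_i-\frac12s^2\sigma^2\sum f_i^2)\le1$. Taking
$s=\pm1/(2\sigma^2)$ shows that, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:cv1}
\Big|2\sum_{i\in I_k}\varepsilon_if_i\Big|\le\frac12\sum_{i\in I_k}f_i^2+4\sigma^2t .
\end{equation}
Apply $e^{-y}\le1-y/2$ to $y=(f_i^2/\ts^2)\wedge1$ and use \eqref{eq:trunc}.
Markov's inequality gives, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:cv2}
\sum_{i\in I_k}f_i^2\ge\frac{n_k}4\|\bD\|_\Pi^2-\ts^2t .
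\end{equation}

Let $S(\lambda)$ be the sum of the $f_i^2$ over all folds, and let
$\mathcal R(\lambda)=\sum_k\frac{n_k}n\|\Bh_{-k}(\lambda)-\Bs\|_\Pi^2$. When
\eqref{eq:cv1} and \eqref{eq:cv2} hold for all $k$ and $\lambda$,
\[
\frac n8\mathcal R(\widehat\lambda)-\Big(4\sigma^2+\frac{\ts^2}2\Big)Kt
\le\widehat E(\widehat\lambda)-\sum_i\varepsilon_i^2
\le\widehat E(\lambda_0)-\sum_i\varepsilon_i^2
\le\frac32S(\lambda_0)+4\sigma^2Kt .
\]
By convexity, $\|\Bh_{\rm cv}-\Bs\|_\Pi^2\le\mathcal R(\widehat\lambda)$. So, with
probability at least $1-3KLe^{-t}$,
\begin{equation}\label{eq:cv3}
\|\Bh_{\rm cv}-\Bs\|_\Pi^2\le\frac{12S(\lambda_0)}n+(64\sigma^2+4\ts^2)\frac{Kt}n .
\end{equation}
Each training set has at least $n/3$ points and $144\sqrt3<250$, so
\eqref{eq:main} applies to every $\Bh_{-k}(\lambda_0)$. Integrating its tail and
using \eqref{eq:vd} gives
$\E S(\lambda_0)/n=\E\mathcal R(\lambda_0)\le C\mathcal E$. Integrating the tail
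in \eqref{eq:cv3} now proves the first claim.

For the second claim, take $\lambda=\lambda_0$, $y_i=f_i^2/\ts^2$ and
$\ell=2\log(e+n/(Kt))\ge2$. Conditionally, $\E e^{y_i}\le2$. We have
$e^{y/\ell}\le1+2y/\ell$ for $0\le y\le\ell$, and $e^{y/\ell}\le e^{y-\ell/2}$
for $y>\ell$. Hence $\E e^{y_i/\ell}\le1+2\E y_i/\ell+2Kt/n$. Markov's
inequality in each fold gives
\[
S(\lambda_0)\le2n\mathcal R(\lambda_0)+3\ts^2\ell Kt
\]
with probability at least $1-Ke^{-t}$. Combine this with \eqref{eq:cv3} and with
\eqref{eq:main} for the $K$ training sets.
\end{proof}

\begin{rem}[Choice of the grid]
A geometric grid of ratio $2$ whose range covers $250(\sigma\vee\ts)v/\sqrt n$
contains a $\lambda_0$ between this value and its double. If $K\log(KL)\le rd$,
then $\Bh_{\rm cv}$ attains the rate \eqref{eq:rate} in expectation. As in
\citet{HB}, the estimator refitted on the whole sample is not covered.
\end{rem}

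\section{Applications to Noisy Recovery}\label{sec:noisy}

To apply Theorem~\ref{thm:main} it is enough to compute $\gm$, $\cc$ and $v$.
Call a random vector $U$ \emph{$\kappa$-regular} if $\E\ip{U,y}^2=1$ and
$\E\ip{U,y}^4\le\kappa$ for all unit vectors $y$.

\subsection{Matrix completion}

Let $\bX=e_je_k^\top$ with probability $\pi_{jk}$, let $\|\Bs\|_\infty\le a$,
and put $m=d_r\wedge d_c$. As in \citet{Klopp}, assume that
$\pi_{jk}\ge1/(\alpha_1d_rd_c)$ and that all row and column sums of $\pi$ are at
most $\alpha_2/m$. Then $v^2\le\alpha_2/m$, and we may take
$\gm=1/(\alpha_1d_rd_c)$, $\Sp=\|\cdot\|_\infty$ and $\cc=1$. By
\eqref{eq:rate}, with probability at least $1-2e^{-rd}$,
\begin{equation}\label{eq:mc}
\frac{\|\Bh-\Bs\|_F^2}{d_rd_c}\le C\alpha_1^2\alpha_2(\sigma\vee a)^2\frac{rM}n .
\end{equation}
Theorem~2.3 of \citet{LW} gives this rate with probability $1-2/d$, under the
further conditions $\max\pi_{jk}=O(1/(m\log^3d))$ and
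$n\ge Cm\log^4d\,(\log d+\log n)$.

The factor $\sigma\vee a$ cannot be replaced by $\sigma$. For uniform sampling
and $rM/2\le n\le d_rd_c/2$, the normalized minimax risk is at least
$a^2rM/(16n)$ even without noise (Appendix~\ref{app:lower}).

\subsection{Multi-task learning}

Let $\bX=\sqrt{d_r}\,e_jU^\top$, where $j$ is uniform and $U$ is
$\kappa$-regular given $j$. This law is isotropic, so $\gm=1$ and $v^2=M$. Take
$\Sp(\bA)=\sqrt{d_r}\max_j\|A_j\|_2$, where the $A_j$ are the rows of $\bA$.
Then
\[
\E\ip{\bX,\bA}^4\le\kappa d_r\sum_j\|A_j\|_2^4\le\kappa\,\Sp(\bA)^2\|\bA\|_F^2 .
\]
Since $z^2\,\mathbb I(|z|>\cc)\le z^4/\cc^2$, Assumption~\ref{as:trunc} holds
with $\cc=\sqrt{2\kappa}$. Thus \eqref{eq:rate} reads
$\|\Bh-\Bs\|_F^2\le C(\sigma^2\vee\kappa b^{\star2})rM/n$, for all $n$. The
bound of \citet{HB} is for Gaussian features and $n\ge Cd\log^3d$, and it
carries an additional factor $\log d$.

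\subsection{Compressed sensing via dense ensembles and factored measurements}

The spikiness constraint can be dropped under the small-ball condition of
\citet{KM}.

\begin{asmp}\label{as:sb}
There are $\theta,p\in(0,1]$ with
$\PP(|\ip{\bX,\bA}|\ge\theta\|\bA\|_\Pi)\ge p$ for all $\bA$.
\end{asmp}

\begin{thm}\label{thm:sb}
Let Assumptions~\ref{as:gmin} and~\ref{as:sb} hold, and suppose that
\begin{equation}\label{eq:n}
n\ge\frac{C_2\,r\,v^2}{p^2\theta^2\gm}
\end{equation}
for a sufficiently large absolute constant $C_2$. With probability at least
$1-e^{-cp^2\theta^2n}$,
\begin{equation}\label{eq:cone}
\|\bA\|_n^2\ge\frac{p\theta^2}8\|\bA\|_\Pi^2
\qquad\text{whenever}\quad\|\bA\|_*\le21\sqrt{r/\gm}\,\|\bA\|_\Pi .
\end{equation}
If $\lambda\ge144\,\sigma v/\sqrt n$, then with probability at least
$1-e^{-cp^2\theta^2n}-e^{-rd}$, every $\Bh$ with
$\mathcal L(\Bh)\le\mathcal L(\Bs)$ satisfies
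\[
\|\Bh-\Bs\|_F^2\le\frac{C\lambda^2r}{p^2\theta^4\gm^2}.
\]
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:rsc} with $\tau=\theta$, $\eta=p\theta^2/4$ and
$t=p^2\theta^2n/(64C_1)$. By \eqref{eq:vd} and \eqref{eq:n} we have $t\ge d$, so
the last term in that theorem is at most $p\theta^2/4$. If $\|\bA\|_\Pi=1$, its
left side is at least $p\theta^2$. Therefore
\[
p\theta^2/2\le2\|\bA\|_n^2+192\,\theta v\|\bA\|_*/\sqrt n .
\]
When $\|\bA\|_*\le21\sqrt{r/\gm}$, condition \eqref{eq:n} makes the last term at
most $p\theta^2/4$. This proves \eqref{eq:cone} by homogeneity.

Put $\bD=\Bh-\Bs$, $x=\|\bD\|_\Pi$ and $y=\lambda\sqrt{r/\gm}$. By
Theorem~\ref{thm:mult}, with probability at least $1-e^{-rd}$ condition
\eqref{eq:noise} holds with $\rho^2=2C_1\sigma^2rd/n$. By \eqref{eq:vd},
$\rho^2\le2y^2$. If $x\le y$, we are done. Otherwise $\rho^2\le2xy$, and the
basic inequality \eqref{eq:basic} of Appendix~\ref{app:det} gives
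$\frac12\|\bD\|_n^2+\frac\lambda3\|\bD\|_*\le7xy$. Thus \eqref{eq:cone} applies
to $\bD$ and yields $p\theta^2x^2/8\le14xy$. Hence $x\le112y/(p\theta^2)$, and
Assumption~\ref{as:gmin} finishes the proof.
\end{proof}

If $\bX$ is $\kappa$-regular as a vector, the Paley--Zygmund inequality gives
Assumption~\ref{as:sb} with $\theta^2=1/2$ and $p=1/(4\kappa)$. Gaussian
ensembles have $\kappa=3$. If $U$ and $V$ are independent and $\kappa$-regular,
then $UV^\top$ is $\kappa^2$-regular. Indeed, it is isotropic, and Minkowski's
inequality gives
\[
\E(U^\top\bA V)^4\le\kappa\,\E\|\bA V\|_2^4\le\kappa^2\|\bA\|_F^4 .
\]
In both cases, for fixed $\kappa$, the unconstrained minimizer of
\eqref{eq:loss} with $\lambda=144\sigma\sqrt{M/n}$ has squared error
$O(\sigma^2rM/n)$ once $n$ exceeds a constant multiple of $rM$. For factored
measurements, \citet{CZ} reach this sample size with sub-Gaussian factors and a
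constrained estimator.

\begin{rem}[Heavy tails]\label{rem:heavy}
Let $d_r=d_c=m$ and $n\ge2$. Let $\bX$ be standard Gaussian with probability
$1-1/n$, and otherwise let $\bX=m\sqrt n\,e_je_k^\top$ with $(j,k)$ uniform.
Then $v^2\le2m$, we may take $\gm=1$, and Assumption~\ref{as:sb} holds with
absolute constants. For $n\ge Crm$, Theorem~\ref{thm:sb} gives the rate
$\sigma^2rm/n$. However, a measurement of the second kind occurs with
probability at least $1/2$. Under Gaussian noise, some entry of $\bSig$ then has
conditional variance at least $\sigma^2m^2/n$. So \eqref{eq:HB} is worse by a
factor of order $m$ with probability bounded away from zero.
\end{rem}

\section{Applications to Exact Recovery}\label{sec:exact}

\begin{thm}\label{thm:exact}
Let Assumptions~\ref{as:gmin} and~\ref{as:sb} and condition \eqref{eq:n} hold.
With probability at least $1-e^{-cp^2\theta^2n}$, every matrix $\Bs$ of rank at
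most $r$ is the unique solution of
\[
\text{minimize }\ \|\bB\|_*\qquad\text{subject to }\ \Xop(\bB)=\Xop(\Bs).
\]
For isotropic $\Pi$, it suffices that $n\ge C_2\,rM/(p\theta)^2$.
\end{thm}

\begin{proof}
Work on the event \eqref{eq:cone}. Suppose that $\Xop(\bD)=0$ and
$\|\Bs+\bD\|_*\le\|\Bs\|_*$. Inequality \eqref{eq:decomp} of
Appendix~\ref{app:det} gives
$\|\bD\|_*\le3\sqrt r\|\bD\|_F\le3\sqrt{r/\gm}\,\|\bD\|_\Pi$. Since
$\|\bD\|_n=0$, \eqref{eq:cone} forces $\bD=0$.
\end{proof}

The order $rM$ is optimal, because the matrices of rank at most $r$ contain a
linear space of dimension $rM$. The situation for sparse vectors is different:
\citet{LM} show that basis pursuit needs a number of moments growing with the
dimension in order to match the Gaussian sample size.

\appendix

\section{Auxiliary proofs}\label{app:aux}

Throughout the appendices, $g$ is a standard Gaussian vector of the appropriate
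length. We use two known inequalities.

\begin{lem}[\citealp{Maurey}]\label{lem:maurey}
If $\mathcal K$ is closed and $\PP(g\in\mathcal K)>0$, then
$\E\exp(\dist(g,\mathcal K)^2/4)\le1/\PP(g\in\mathcal K)$, where $\dist$ is
Euclidean distance.
\end{lem}

\begin{lem}[{\citealp[Lemma~2.3]{AS}}; see also \citealp{CE}]\label{lem:poincare}
Let $\Omega\subseteq\R^n$ be non-empty, open and convex. Let $\bW$ be a smooth
integrable map from $\Omega$ to the positive definite $d\times d$ matrices, and
put $\Theta_{ij}=(\partial_i\bW)\bW^{-1}(\partial_j\bW)-\partial_{ij}\bW$.
Suppose that $\sum_{i,j}z_i^\top\Theta_{ij}z_j\ge\sum_iz_i^\top\bW z_i$ on
$\Omega$ for all $z_1,\dots,z_n\in\R^d$. Then every $F\in C^1(\Omega;\R^d)$ with
$\int_\Omega F^\top\bW F<\infty$ and $\int_\Omega\bW F=0$ satisfies
\[
\int_\Omega F^\top\bW F\le\sum_i\int_\Omega(\partial_iF)^\top\bW(\partial_iF).
\]
\end{lem}

The next lemma is Theorem~1.4 of \citet{AS} with different constants; they have
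radius $4w$ and probability $e^{-2.62d}$. Their version would serve equally well
after a change of our numerical constants. The determinantal weight and the
closed inequality for the averaged resolvent in the proof are their ideas. We
finish by integrating over the radius.

\begin{lem}\label{lem:ball}
Let $\bX_1,\dots,\bX_n$ be fixed $d_r\times d_c$ matrices with
$\sum_i\bX_i\bX_i^\top\preceq w^2\bI$ and $\sum_i\bX_i^\top\bX_i\preceq w^2\bI$,
where $w>0$. Then $\PP(\|\sum_ig_i\bX_i\|_{\op}\le2w)\ge e^{-d/5}$.
\end{lem}

\begin{proof}
Assume $w=1$. Put
$\bA_i=\left(\begin{smallmatrix}0&\bX_i\\\bX_i^\top&0\end{smallmatrix}\right)$
and $\bA(x)=\sum_ix_i\bA_i$. Then $\sum_i\bA_i^2\preceq\bI$, and the spectrum of
$\bA(x)$ is symmetric about zero. Fix $u>0$. On
$\Omega=\{x:\|\bA(x)\|_{\op}<u\}$ define
\[
\bS=u\bI-\bA(x),\qquad\bR=\bS^{-1},\qquad
\Phi=\tfrac12\|x\|_2^2-\log\det\bS,\qquad\bW=e^{-\Phi}\bR .
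\]
The entries of $\bW$ are polynomials multiplied by $e^{-\|x\|_2^2/2}$, so all
integrals below converge.

\emph{Step 1: curvature.} From $\partial_j\bR=\bR\bA_j\bR$ we get
$\bW^{-1}\partial_j\bW=\bA_j\bR-(\partial_j\Phi)\bI$ and
$\partial_{ij}\Phi=\delta_{ij}+\tr(\bR\bA_i\bR\bA_j)$. Therefore
\[
\Theta_{ij}=-\bW\,\partial_i(\bW^{-1}\partial_j\bW)
=e^{-\Phi}\big[(\partial_{ij}\Phi)\bR-\bR\bA_j\bR\bA_i\bR\big].
\]
Set $y_i=\bR^{1/2}z_i$, $\bC_i=\bR^{1/2}\bA_i\bR^{1/2}$ and
$T_{abc}=\sum_i(\bC_i)_{ab}(y_i)_c$. Then
\begin{align*}
e^{\Phi}\Big(\sum_{i,j}z_i^\top\Theta_{ij}z_j-\sum_iz_i^\top\bW z_i\Big)
&=\sum_{i,j}\big[\tr(\bC_i\bC_j)\,y_i^\top y_j-y_i^\top\bC_j\bC_iy_j\big]\\
&=\sum_{a,b,c}\big[T_{abc}^2-T_{abc}T_{bca}\big].
\end{align*}
This is non-negative by the Cauchy--Schwarz inequality, so
Lemma~\ref{lem:poincare} applies.

\emph{Step 2: the averaged resolvent.} Let $\E_u$ denote expectation under the
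density proportional to $e^{-\Phi}$ on $\Omega$, and let $\bG=\bG(u)=\E_u\bR$.
The density is even, so $\E_u\bS=u\bI$. Let $y$ be a unit eigenvector of $\bG$
for its largest eigenvalue $q=q(u)$, and take $F=q^{-1}y-\bS y$. Then
\[
\E_u\bR F=0,\qquad\E_uF^\top\bR F=u-q^{-1},\qquad\partial_iF=\bA_iy .
\]
Lemma~\ref{lem:poincare} gives
\begin{equation}\label{eq:dyson}
u-q^{-1}\le\sum_iy^\top\bA_i\bG\bA_iy\le q .
\end{equation}

\emph{Step 3: integration.} Let $s_j$ be the singular values of
$\sum_ig_i\bX_i$, and put
\[
Z(u)=\E\big[\det(\bI-\bA(g)/u)\,\mathbb I(\|\bA(g)\|_{\op}<u)\big]
=\E\prod_j(1-s_j^2/u^2)_+ .
\]
The integrand is locally Lipschitz in $u>0$, uniformly in $g$, and
$\PP(\|\bA(g)\|_{\op}=u)=0$. Also, $uZ(u)\bG(u)$ is the same expectation with
the determinant replaced by the adjugate. Bounded convergence therefore shows
that $\bG$ is continuous, that $(\log Z)'=\tr\bG-d/u$, and that $Z\to1$ and
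$u\bG\to\bI$ as $u\to\infty$.

By \eqref{eq:dyson}, $q(u)\ne1$ for $u>2$. Since $q$ is continuous and tends to
zero, $q<1$ on $(2,\infty)$. Solving \eqref{eq:dyson} then gives
$q\le(u-\sqrt{u^2-4})/2$. Hence
\[
-\log Z(2)\le d\int_2^\infty\Big(\frac{u-\sqrt{u^2-4}}2-\frac1u\Big)du
=d\Big(\log2-\frac12\Big)\le\frac d5 .
\]
Finally, $Z(2)\le\PP(\|\sum_ig_i\bX_i\|_{\op}\le2)$.
\end{proof}

The following lemma lets us verify the hypothesis of Lemma~\ref{lem:ball} for a
random design.

\begin{lem}[Trimming]\label{lem:trim}
Let $\bH_1,\dots,\bH_n$ be independent positive semidefinite $d\times d$
matrices with $\E\bH_i\preceq\bI$, where $d\ge2$. Let $N$ be the smallest size
of a set $J$ such that $\sum_{i\notin J}\bH_i\preceq9n\bI$. Then
$\PP(N\ge22k)\le2e^{-k}$ for all real $k\ge d$, and $\E e^{N/44}\le e^{2d/3}$.
\end{lem}

\begin{proof}
Fix $k\ge d$. We process the matrices in order and maintain $\bQ_i\succ0$ with
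$\tr\bQ_i^{-1}\le d/n$, starting from $\bQ_0=n\bI$. At step $i$, put
\[
\bR=\bQ_{i-1}^{-1},\qquad\delta_i=4\,\frac{\tr(\bR^2\bH_i)}{\tr\bR^2}.
\]
\emph{Keep} the index $i$ if $\tr(\bR\bH_i)\le1/8$ and $\delta_i\le n/k$, and in
that case set $\bQ_i=\bQ_{i-1}-\bH_i+\delta_i\bI$. Otherwise \emph{discard} it
and set $\bQ_i=\bQ_{i-1}$.

We check the invariant when $i$ is kept. We have
$2\bR^{1/2}\bH_i\bR^{1/2}\preceq\bI/4$, and $(1-s)^{-1}\le1+2s$ on $[0,1/2]$.
Thus $\bQ_{i-1}-2\bH_i\succ0$ and
\[
\tr(\bQ_{i-1}-2\bH_i)^{-1}\le\tr\bR+4\tr(\bR^2\bH_i).
\]
Next, $\bR^2\preceq\|\bR\|_{\op}\bR$ and $\|\bR\|_{\op}^2\le\tr\bR^2$ give
$2\delta_i\|\bR\|_{\op}\le8\tr(\bR\bH_i)\le1$. Since $(1+s)^{-1}\le1-s/2$ on
$[0,1]$,
\[
\tr(\bQ_{i-1}+2\delta_i\bI)^{-1}\le\tr\bR-\delta_i\tr\bR^2=\tr\bR-4\tr(\bR^2\bH_i).
\]
The matrix $\bQ_i$ is the midpoint of these two positive definite matrices, and
the trace of the inverse is convex. So $\bQ_i\succ0$ and
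$\tr\bQ_i^{-1}\le\tr\bR\le d/n$.

Given the past, $\tr(\bR\bH_i)$ has mean at most $d/n$ and $\delta_i$ has mean
at most $4$. By Markov's inequality, $i$ is discarded with conditional
probability at most $8d/n+4k/n\le12k/n$. For any adapted variables
$y_i\in[0,1]$ with conditional means at most $a/n$, we have
$\E\exp(\sum_iy_i)\le e^{(e-1)a}$. We use this twice. For the indicators of
discarding, $a=12k$, so fewer than $22k$ indices are discarded with probability
at least $1-e^{-k}$. For $y_i=(k\delta_i/n)\,\mathbb I(i\text{ is kept})$, we
have $a=4k$, so $\sum_{\rm kept}\delta_i\le8n$ with probability at least
$1-e^{-k}$. On the latter event, $\bQ_n\succ0$ gives
$\sum_{\rm kept}\bH_i\preceq9n\bI$. This proves the tail bound. Integrating it,
\[
\E e^{N/44}\le e^{d/2}+\int_d^\infty e^{-k/2}\,dk=e^{d/2}(1+2e^{-d})\le e^{2d/3}.
\qedhere
\]
\end{proof}

The last lemma is a standard comparison, which we prove to fix the constant.

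\begin{lem}\label{lem:convex}
If $\xi$ has independent $1$-sub-Gaussian coordinates, then
$\E f(\xi)\le\E f(8g)$ for every convex $f:\R^n\to[0,\infty)$.
\end{lem}

\begin{proof}
By replacing one coordinate at a time, we may assume $n=1$. Let $\xi'$ be an
independent copy of $\xi$. For $s\ge0$,
\[
\PP(|\xi-\xi'|>3+3s)\le2e^{-9(1+s)^2/4}\le\sqrt{2/\pi}\,e^{-(1+s)^2/2}\le\PP(|g|>s).
\]
So $|\xi-\xi'|$ is stochastically dominated by $3+3|g|$. The function
$\bar f(s)=(f(s)+f(-s))/2$ is convex and non-decreasing on $[0,\infty)$. By
Jensen's inequality and $6\le8\,\E|g|$,
\[
\E f(\xi)\le\E\bar f(|\xi-\xi'|)\le\E\bar f(3+3|g|)
\le\tfrac12\bar f(6)+\tfrac12\E\bar f(6|g|)\le\E\bar f(8|g|)=\E f(8g).
\qedhere
\]
\end{proof}

\section{Trace regression proofs}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}

We start with the usual decomposition; see \citet{Klopp}. Given any $\bD$, let
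$\bD''$ be obtained by projecting it, on the left and on the right, onto the
orthogonal complements of the column and row spaces of $\Bs$. Then
$\|\Bs+\bD''\|_*=\|\Bs\|_*+\|\bD''\|_*$. The matrix $\bD'=\bD-\bD''$ has rank at
most $2r$, and $\|\bD'\|_F\le\|\bD\|_F$. Hence
\begin{equation}\label{eq:decomp}
\|\Bs\|_*-\|\Bs+\bD\|_*\le\|\bD'\|_*-\|\bD''\|_*
\le2\|\bD'\|_*-\|\bD\|_*\le3\sqrt r\|\bD\|_F-\|\bD\|_* .
\end{equation}
Now let $\bD=\Bh-\Bs$. The inequality $\mathcal L(\Bh)\le\mathcal L(\Bs)$ says
that
\[
\|\bD\|_n^2\le2\ip{\bSig,\bD}+\lambda(\|\Bs\|_*-\|\Bh\|_*).
\]
Insert \eqref{eq:noise} and \eqref{eq:decomp}, and use
$2\rho\|\bD\|_n\le2\rho^2+\frac12\|\bD\|_n^2$. Without any use of $\Sp$, we
obtain
\begin{equation}\label{eq:basic}
\tfrac12\|\bD\|_n^2+\tfrac\lambda3\|\bD\|_*\le3\lambda\sqrt r\|\bD\|_F+2\rho^2 .
\end{equation}
Since $\Sp(\bD)\le2b^\star$, we may apply \eqref{eq:rsc}. With $x=\|\bD\|_\Pi$,
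it gives
\[
x^2\le\Big(16+\frac{3\mu}\lambda\Big)\Big(3\lambda\sqrt{r/\gm}\;x+2\rho^2\Big)+\beta .
\]
The theorem follows because $x^2\le ax+b$ implies $x^2\le a^2+2b$. \qed

\subsection{Proof of Theorem~\ref{thm:mult}}

Apply Lemma~\ref{lem:trim} to the block-diagonal matrices
$\bH_i=v^{-2}\operatorname{diag}(\bX_i\bX_i^\top,\bX_i^\top\bX_i)$. Let $J$ be
the lexicographically first admissible set of size $N$. It depends only on the
design. Define the closed convex set
\[
\mathcal K=\Big\{x\in\R^n:\ x_i=0\text{ for }i\in J,\quad
\Big\|\sum_ix_i\bX_i\Big\|_{\op}\le6v\sqrt n\Big\}.
\]
Let $x$ be the point of $\mathcal K$ nearest to $\xi/8$, and put
$D=\|\xi-8x\|_2$. For every $\bA$,
\[
\sum_i\xi_i\ip{\bX_i,\bA}
=8\Big\langle\sum_ix_i\bX_i,\bA\Big\rangle+\ip{\xi-8x,\Xop(\bA)}
\le48v\sqrt n\|\bA\|_*+D\|\Xop(\bA)\|_2 .
\]

It remains to bound $D$. Condition on the design, and let $\mathcal K'$ be
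$\mathcal K$ viewed as a subset of $\R^{J^c}$. Lemma~\ref{lem:ball} with
$w=3v\sqrt n$ shows that $\mathcal K'$ has Gaussian measure at least $e^{-d/5}$.
We have
\[
\dist(g,\mathcal K)^2=\sum_{i\in J}g_i^2+\dist(g_{J^c},\mathcal K')^2,
\]
and the two terms are independent. The function
$\exp(\dist(\cdot,\mathcal K)^2/4)$ is convex. Lemmas~\ref{lem:convex}
and~\ref{lem:maurey}, together with $\E e^{g_i^2/4}=\sqrt2$, therefore give
\[
\E\big[e^{D^2/256}\,\big|\,\bX_1,\dots,\bX_n\big]\le2^{N/2}e^{d/5}\le e^{N/2+d/5}.
\]
Since $C_1=22\cdot256$, the conditional Jensen inequality and
Lemma~\ref{lem:trim} yield
$\E e^{D^2/C_1}\le e^{d/110}\,\E e^{N/44}\le e^d$. \qed

\subsection{Proof of Theorem~\ref{thm:rsc}}

We keep a negative quadratic term through symmetrization, as in the offset
method of \citet{LRS}. This term will absorb the second summand in
Theorem~\ref{thm:mult}. Write $\phi(z)=z^2\wedge\tau^2$, $a_i=\ip{\bX_i,\bA}$
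and $P(\bA)=96\tau v\sqrt n\|\bA\|_*$. With independent random signs $\zeta_i$,
define
\begin{align*}
Z&=\sup_{\bA}\Big\{\sum_i\big[\E\phi(a_i)-\phi(a_i)-\eta\,\E a_i^2-\eta a_i^2\big]-2P(\bA)\Big\},\\
U&=\sup_{\bA}\Big\{\sum_i\big[\zeta_i\phi(a_i)-\eta a_i^2\big]-P(\bA)\Big\},\\
U_{\rm lin}&=\sup_{\bA}\Big\{\sum_i\big[2\tau\zeta_ia_i-\eta a_i^2\big]-P(\bA)\Big\}.
\end{align*}
These suprema are finite, and they are measurable by continuity in $\bA$. Let
$s=\eta/(2C_1\tau^2)$.

\emph{Symmetrization.} Let the $a_i'$ come from an independent copy of the
design. By Jensen's inequality, $\E e^{sZ}$ can only increase when $\E\phi(a_i)$
and $\E a_i^2$ are replaced by $\phi(a_i')$ and $a_i'^2$. Exchanging $\bX_i$
with its copy changes the sign of $\phi(a_i')-\phi(a_i)$ and preserves
$a_i'^2+a_i^2$. We may therefore multiply that difference by $\zeta_i$. The
resulting supremum is at most the sum of two variables distributed as $U$. The
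Cauchy--Schwarz inequality gives $\E e^{sZ}\le\E e^{2sU}$.

\emph{Contraction.} Following \citet[Theorem~4.12]{LT}, we replace $\phi(a_i)$
by $2\tau a_i$ one index at a time. Fix the design and all signs except
$\zeta_i$, and collect the terms not involving $\zeta_i$ in $\Gamma(\bA)$. Put
\[
u_\pm=\sup_\bA\{\Gamma(\bA)\pm\phi(a_i)\},\qquad
w_\pm=\sup_\bA\{\Gamma(\bA)\pm2\tau a_i\}.
\]
Since $\phi$ is $2\tau$-Lipschitz, $u_++u_-\le w_++w_-$. Since
$|\phi(z)|\le2\tau|z|$, also $u_+\vee u_-\le w_+\vee w_-$. These two
inequalities imply $\Psi(u_+)+\Psi(u_-)\le\Psi(w_+)+\Psi(w_-)$ for every convex
increasing $\Psi$. After $n$ steps we get
$\E e^{2sU}\le\E e^{2sU_{\rm lin}}$.

\emph{Conclusion.} Theorem~\ref{thm:mult} with $\xi=\zeta$ gives
\[
U_{\rm lin}\le\sup_{y\ge0}(2\tau Dy-\eta y^2)=\tau^2D^2/\eta .
\]
Hence $\E e^{sZ}\le\E e^{D^2/C_1}\le e^d$, and $Z\le(d+t)/s$ with probability at
least $1-e^{-t}$. Divide by $n$ and use $1+\eta\le2$. \qed

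\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

By transposition, assume $M=d_r$. Let $\ell=\lfloor d_c/r\rfloor\ge d_c/(2r)$.
Let the columns of $\bP\in\R^{d_c\times r}$ be the normalized indicators of $r$
disjoint blocks of size $\ell$. For $\omega\in\{\pm1\}^{M\times r}$, set
$\bB_\omega=\delta\,\omega\bP^\top$. This matrix has rank at most $r$, and
$\Sp(\bB_\omega)^2\le2h^2\delta^2rM$.

The columns of $\bP$ are orthonormal, so
$\|\widetilde\bB-\bB_\omega\|_F^2\ge\|\widetilde\bB\bP-\delta\omega\|_F^2$. Each
entry of $\widetilde\bB\bP$ with the wrong sign thus costs at least $\delta^2$.
Let $T_{aj}$ be the largest total variation distance between the laws of the
data for two sign matrices that differ only at $(a,j)$. For uniformly random
$\omega$,
\begin{equation}\label{eq:assouad}
\E\|\widetilde\bB-\bB_\omega\|_F^2\ge\frac{\delta^2}2\sum_{a,j}(1-T_{aj}).
\end{equation}
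The Kullback--Leibler divergence of such a pair is
$2n\delta^2\,\E(\bX\bP)_{aj}^2/\sigma^2$. Moreover,
$\E\|\bX\bP\|_F^2\le rv^2$. By Pinsker's inequality, the average of $T_{aj}^2$
is at most $n\delta^2v^2/(\sigma^2M)$. Choose
\[
\delta^2=\frac{\sigma^2M}{4nv^2}\wedge\frac{b^{\star2}}{2h^2rM}.
\]
Then $\Sp(\bB_\omega)\le b^\star$ and the average of $T_{aj}$ is at most $1/2$.
So the right side of \eqref{eq:assouad} is at least $\delta^2rM/4$, which is the
stated bound. \qed

For the claim following \eqref{eq:mc}, use blocks of size
$\ell=\lfloor d_rd_c/(2n)\rfloor$ and take $\delta=a\sqrt\ell$, where $a$ is the
bound on the entries. In the stated range of $n$ we have
$d_rd_c/(4n)\le\ell\le d_c/r$. Flipping one sign changes only $\ell$ entries.
The probability that any of them is sampled is at most
$n\ell/(d_rd_c)\le1/2$, and this bounds each total variation distance. Now
\eqref{eq:assouad} gives a risk of at least
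$a^2\ell rM/4\ge d_rd_c\,a^2rM/(16n)$.

\end{document}
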